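# Tight Regret Rates for Selecting among Convex Losses in the Big Data Newsvendor Problem with Gaussian Features and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For the high-dimensional newsvendor with Gaussian noise, Qiao and Murthy report gains from using the decision cost only in model selection. We determine how far this strategy can go when the noise law is unknown. Demand is linear in $p$ Gaussian features, the noise is independent with variance at most $\sigma^2$, and $n/p\to\delta\ge4$. A planner fixes $K$ permutation-invariant convex criteria of the residuals before seeing the data or the costs. Each may be fitted with any amount of norm regularization, and the costs are then used to select one fit and its safety stock.

We prove that the best worst-case regret, over noise laws and service levels, is of order $\sigma(K^{-1/2}\delta^{-3/4}+\delta^{-1})$. If the criteria are sums of per-observation losses, it is of order $\sigma(K^{-1}\delta^{-1/2}+\delta^{-1})$. For $K=1$ and large $\delta$, Wilcoxon rank regression attains the first rate. Order $\sqrt\delta$ cost-blind criteria are therefore necessary and sufficient for the minimax rate $\sigma/\delta$. Two fits suffice when one of them is trained on the decision cost.

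## 1 Introduction

A planner can use the downstream cost to train a demand model, or only to choose among models trained without it. The second option is attractive because one collection of fits then serves every cost structure. Does anything have to be given up in return? If so, can better training losses, or more of them, make up the difference?

In fixed dimension and under a well-specified parametric model, Estimate-Then-Optimize (ETO) dominates Integrated-Learning-Optimization (ILO) [3]. Qiao and Murthy [1] carry the comparison to the newsvendor of [2] with dimension proportional to sample size. Under Gaussian noise they derive both limiting regrets and find numerically that ETO stays ahead. They report further gains from ridge regression tuned by the newsvendor cost. Decision-based selection is also studied in [4, 5], where the pool of models is taken as given.

Results on the limits of convex regression do not say which pool to use. Optimal losses and penalties for a given data distribution are studied in [6, 7, 8], and the worst-case variance of Huber's estimator in [9]. The closest lower bound we know is due to Compton and Schramm [10, Thm. 4.6]. It shows that convex M-estimators cannot recover the coefficients exactly when at most $c\sqrt{np}$ observations are noiseless, which corresponds to an atom of mass about $\delta^{-1/2}$ in the noise. At the accuracy of least squares, such an atom costs the newsvendor only order $1/\delta$, as Gaussian noise does.

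This paper keeps the linear demand and Gaussian features of [1] and lets the noise be any law of bounded variance. We find the optimal worst-case regret, up to absolute constants, for every number $K$ of cost-blind convex criteria. The lower bounds show that much heavier atoms can be hidden when their location is unknown. An atom with mass of order $1/K$ escapes any $K$ M-estimators. For $K$ up to order $\sqrt\delta$, one with mass of order $K^{-1/2}\delta^{-1/4}$ escapes any $K$ permutation-invariant convex criteria. In both cases every fit retains an error of the order of least squares. The second result needs a different argument from the first, because a non-additive criterion can reshape its score in response to the residuals. We combine a majorization inequality with the Convex Gaussian Min-max Theorem (CGMT) [11], and we construct menus that match both bounds.

## 2 The Newsvendor Model & Train-Then-Select Approaches

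Demand follows the model
$$D=\theta_0^*+\boldsymbol\theta^{*\top}\boldsymbol X+\varepsilon,\qquad \varepsilon\sim F. \tag{1}$$
Ordering $w$ costs $L_{nv}(w-D)=h(w-D)^++b(D-w)^+$. We take $b=\tau$ and $h=1-\tau$, where $\tau\in(0,1)$ is the service level. For general costs, multiply all regrets by $b+h$. The planner has $n$ independent training observations and $\lceil\sqrt n\rceil$ more for validation.

**Training criteria:** Let $\boldsymbol r(\boldsymbol\theta)=(D_i-\boldsymbol\theta^\top\boldsymbol X_i)_{i\le n}$. A *criterion* is a convex function $\Psi:\mathbb R^n\to\mathbb R$ with three properties:

- It is unchanged by permuting the coordinates.
- It is unchanged by adding a constant to all coordinates, so the intercept has been optimized out.
- Its only minimizers are the constant vectors. This excludes $\Psi\equiv0$, which every estimator minimizes.

A criterion is *additive* if
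$$\Psi(\boldsymbol r)=\min_{\mu}\frac1n\sum_{i=1}^n\rho(r_i-\mu) \tag{2}$$
for a convex $\rho:\mathbb R\to\mathbb R$ with a unique minimizer. Least squares, Huber regression and quantile regression are additive. The general class also contains composite quantile regression [12] and the Wilcoxon criterion $\sum_{i,j}|r_i-r_j|$ [13].

**Train-Then-Select:** A *menu* consists of $K$ criteria $\Psi_k$, each paired with a norm $\|\cdot\|_{(k)}$ on $\mathbb R^p$. It may depend on $n,p,\sigma$, but not on the data or on $\tau$. A *candidate* is any
$$\hat{\boldsymbol\theta}\in\arg\min_{\boldsymbol\theta}\ \Psi_k(\boldsymbol r(\boldsymbol\theta))+\omega\big(\|\boldsymbol\theta\|_{(k)}\big), \tag{3}$$
for any $k\le K$ and any nondecreasing real function $\omega$. A whole ridge or Lasso path thus counts as one menu entry. The method deploys $w(\boldsymbol x)=\hat\mu+\hat{\boldsymbol\theta}^\top\boldsymbol x$, choosing the candidate and the intercept as arbitrary functions of the data and $\tau$. The optimization-aware ridge procedure of [1] is an additive example with $K=1$.

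**ETO, ILO and validation:** The ETO slope is the least-squares slope. The ILO slope minimizes (2) with $\rho(y)=L_{nv}(-y)$, so its training uses $\tau$. Direct policy optimization over linear rules gives the same slope. *Validation* over finitely many slopes picks the slope and intercept with the least newsvendor cost on the validation sample. Refitting the intercept removes the coverage bias of quantile regression described in [14].

## 3 Tight Rates for Worst-Case Regret in High Dimensions

**Assumption 1.** The features satisfy $\boldsymbol X\sim\mathcal N(\boldsymbol 0,\frac1p\mathbf I_p)$. The noise is independent of $\boldsymbol X$ and has variance at most $\sigma^2$. We let $n\to\infty$ and $n/p\to\delta\in(1,\infty)$, with $F$, $\tau$ and $K$ fixed.

Let $\mathcal R_n$ be the out-of-sample cost of the deployed rule, given the data, minus that of the oracle who knows $(\theta_0^*,\boldsymbol\theta^*,F)$. The limiting regret of a method $\mathsf M$ is
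$$\mathcal R(\mathsf M;\tau,F)=\inf\Big\{x:\ \sup_{\theta_0^*,\boldsymbol\theta^*}P(\mathcal R_n>x)\to0\Big\}.$$
We study
$$V_K(\delta)=\inf_{\mathsf M}\ \sup_{\tau\in(0,1),\ \operatorname{Var}(F)\le\sigma^2}\mathcal R(\mathsf M;\tau,F),$$
where $\mathsf M$ ranges over Train-Then-Select methods with $K$ criteria. Let $V_K^{\rm add}(\delta)$ be the same quantity for additive criteria.

For a random variable $Y$ with quantile function $Q_Y$, the optimal newsvendor cost at level $t$ is
$$\Lambda_Y(t)=\min_\mu E\big[t(Y-\mu)^++(1-t)(\mu-Y)^+\big]=\int_t^1\big(Q_Y(u)-EY\big)\,du. \tag{4}$$
For a vector $\boldsymbol r$, the quantities $\Lambda_{\boldsymbol r}$ and $\operatorname{sd}(\boldsymbol r)$ refer to its empirical distribution. The symbol $\asymp$ hides absolute constants only.

**Theorem 1.** *Under (1) and Assumption 1, for all $K\ge1$ and $\delta\ge4$,*
$$\boxed{\ V_K(\delta)\asymp\sigma\Big(\frac1{K^{1/2}\delta^{3/4}}+\frac1\delta\Big),\qquad V_K^{\rm add}(\delta)\asymp\sigma\Big(\frac1{K\delta^{1/2}}+\frac1\delta\Big).\ }$$
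*The lower bounds hold even if $\tau$ is restricted to $[1/4,3/4]$. The upper bounds are attained by validation over the following unpenalized fits.*

*(i) For $V_K$, use*
$$\Psi_k(\boldsymbol r)=\operatorname{sd}(\boldsymbol r)+\frac1{|J_k|}\int_{J_k}\Lambda_{\boldsymbol r}(t)\,dt,\qquad J_k=\Big[\frac{k-2}K,\frac{k+1}K\Big]\cap[0,1]. \tag{5}$$
*If $K=1$ and $\delta$ exceeds an absolute constant, the Wilcoxon criterion also works.*

*(ii) For $V_K^{\rm add}$, use least squares and the quantile regressions at levels $1/K,\dots,(K-1)/K$.*

The next result supplies benchmarks in which training may use the cost. Its first two parts follow from standard Bayesian and localization arguments. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\kappa=\Phi^{-1}(\tau)$.

**Proposition 2.** *Under (1) and Assumption 1:*

*(a) Every method, of any form, has*
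$$\mathcal R\big(\mathsf M;\tau,\mathcal N(0,\sigma^2)\big)\ge\sigma\phi(\kappa)\Big(\sqrt{\tfrac{\delta}{\delta-1}}-1\Big)\ge\frac{\sigma\phi(\kappa)}{2\delta}.$$

*(b) Validation between the ETO and ILO slopes has limiting regret at most $\sigma\sqrt{\tau(1-\tau)}\big/\sqrt{\delta(\delta-1)}$.*

*(c) For $\tau=1/2$ and all large $\delta$, there is an $F$ under which the ILO slope, with any intercept, has limiting regret at least $c\sigma/\sqrt{\delta\log\delta}$. Here $c>0$ is an absolute constant.*

## 4 Comparing Cost-Aware Selection with Cost-Aware Training

For large $\delta$, the worst-case regrets have the following orders, in units of $\sigma$.

| Method | Cost used in training? | Regret |
|---|---|---|
| ETO, or the best single additive criterion | no | $\delta^{-1/2}$ |
| Wilcoxon, or the best single criterion | no | $\delta^{-3/4}$ |
| Best $K$ additive criteria | no | $K^{-1}\delta^{-1/2}+\delta^{-1}$ |
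| Best $K$ criteria | no | $K^{-1/2}\delta^{-3/4}+\delta^{-1}$ |
| ILO alone | yes | at least $(\delta\log\delta)^{-1/2}$ |
| Validation between ETO and ILO | yes | $\delta^{-1}$, which is optimal |

In this worst-case sense, adding one ILO fit to least squares is worth as much as adding order $\sqrt{n/p}$ cost-blind criteria.

An informal count explains the exponent $3/4$. An atom of mass $m$ at the target quantile turns a slope error $a\approx\delta^{-1/2}$ into regret of order $ma$. A criterion can use the atom to reduce its error only if its score rises by more than about $a/m$ across it. A monotone score of unit size can do so at about $m/a$ of the $1/m$ possible locations. With $K$ criteria, some location is missed when $m\lesssim\sqrt{a/K}$. This count treats the score as fixed, which is false in general, and Appendix C does not use it.

The constructions in Appendices C and D apply even when an oracle performs the selection. For ridge penalties they apply at every $\boldsymbol\theta^*$ whose signal has standard deviation at least $\sigma$. Their estimates are stable under small Wasserstein perturbations of $F$, so the atoms can be replaced by narrow smooth peaks.

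The lower bounds of Theorem 1 do not cover nonconvex criteria, averages of candidates, or losses learned from the data as in [8]. We have not optimized the constants, so the separations concern large $\delta$. They are consistent with the findings of [1], since least squares already has regret of order $1/\delta$ under Gaussian noise.

## A The Regret of a Linear Ordering Rule

Let $\boldsymbol G$ be the $n\times p$ matrix with rows $\sqrt p\,\boldsymbol X_i^\top$, and put $\boldsymbol\Delta=(\boldsymbol\theta-\boldsymbol\theta^*)/\sqrt p$. Up to a constant vector, $\boldsymbol r(\boldsymbol\theta)=\boldsymbol\varepsilon-\boldsymbol G\boldsymbol\Delta$. We call $a=\|\boldsymbol\Delta\|$ the *error* of the slope.

Throughout, $Z$ is a standard normal variable independent of the noise. With the best intercept, a slope with error $a$ has regret $R(\tau,a)$, where
$$R(t,a)=\Lambda_{\varepsilon+aZ}(t)-\Lambda_\varepsilon(t).$$
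For $u>0$, let $f_u$ be the density of $\varepsilon+uZ$, and put $S(t,u)=u\,f_u(Q_{\varepsilon+uZ}(t))$. Set $S=0$ at $t=0$ and $t=1$.

**Lemma 3.**

*(a) $R(t,a)=\int_0^aS(t,u)\,du$, so $R$ is nondecreasing and 1-Lipschitz in $a$. Moreover, $R(t,a)\le\int_0^a u f_u(Q_\varepsilon(t))\,du$.*

*(b) If $P(\varepsilon=x)=m>0$ and $\tau=P(\varepsilon<x)+m/2$, then $R(\tau,a)\ge\phi(0)ma$.*

*(c) Let $S=S(\tau,u)$. There is a closed subinterval of $(0,1)$, with endpoint $\tau$ and length at least $S/2$, on which $S(\cdot,u)\ge S/2$.*

*Proof.* (a) We have $\partial_uE(\varepsilon+uZ-\mu)^+=uf_u(\mu)\le\phi(0)$. The identity follows by the envelope theorem in (4). The inequality follows by holding $\mu=Q_\varepsilon(t)$ fixed.

(b) By (4), $\Lambda_Y(\tau)\ge E[(Y-EY)1_B]$ for every event $B$ of probability $1-\tau$. Take $B=\{\varepsilon>x\}\cup\{\varepsilon=x,\ Z>0\}$. Equality holds for $Y=\varepsilon$, and $E[Z1_B]=m\phi(0)$.

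(c) Let $q=Q_{\varepsilon+uZ}(\tau)$. The function $z\mapsto e^{z^2/(2u^2)}f_u(q+z)$ is a mixture of exponentials, hence convex. It is therefore at least $f_u(q)$ on one of the two half-lines. So $f_u\ge f_u(q)/2$ on $[q,q+u]$ or on $[q-u,q]$. This interval has probability at least $S/2$. Take its image under the distribution function. ∎

**Validation.** Fix the training data and a slope with error $a$. Uniformly over intercepts, the validation cost and the true cost differ by at most $1+a$ times the $W_1$ distance between the law of $(\varepsilon,Z)$ and its empirical version. This distance is $o_P(1)$, and the true cost is at least $a\phi(\kappa)$ by Jensen's inequality. Hence validation over finitely many slopes with errors $\hat a_k$ gives
$$\mathcal R_n\le\min_kR(\tau,\hat a_k)+o_P(1)\qquad\text{whenever }\min_k\hat a_k=O_P(1). \tag{6}$$

**Least squares.** The least-squares error tends in probability to $\operatorname{sd}(\varepsilon)/\sqrt{\delta-1}$; see [1, App. C] and [11]. This holds for every $F$ of finite variance. Indeed, by rotation invariance, the conditional law of the error depends on $\boldsymbol\varepsilon$ only through $\operatorname{sd}(\boldsymbol\varepsilon)$.

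## B The CGMT for Permutation-Invariant Criteria

### B.1 Distance to a Sublevel Set

Let $C=\{\Psi\le s\}$ be a nonempty sublevel set of a criterion. It is closed, convex, and invariant under permutations and constant shifts. The set $C\cap\boldsymbol 1^\perp$ is compact because $\Psi$ has a unique minimizer on $\boldsymbol 1^\perp$.

For square-integrable $Y$, let $\boldsymbol y(Y)\in\mathbb R^n$ list the averages of $Q_Y$ over the intervals $(\frac{i-1}n,\frac in)$. Define
$$d_C(Y)=n^{-1/2}\operatorname{dist}(\boldsymbol y(Y),C).$$
We use three properties.

- **(P1)** $d_C$ is a convex, 1-Lipschitz function of $Q_Y\in L^2(0,1)$.
- **(P2)** If $\Lambda_Y\le\Lambda_{Y'}$ on $[0,1]$, then $d_C(Y)\le d_C(Y')$.
- **(P3)** $|n^{-1/2}\operatorname{dist}(\boldsymbol r,C)-d_C(Y)|\le W_2(\boldsymbol r,Y)$, where $\boldsymbol r$ stands for its empirical law on the right.

Block averaging is a linear contraction. This gives (P1) and, after sorting $\boldsymbol r$, (P3). For (P2), the centered $\boldsymbol y(Y)$ is majorized by the centered $\boldsymbol y(Y')$, so it is a convex combination of permutations of that vector [15].

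Also, $W_2(\boldsymbol y(Y),Y)\to0$ uniformly over any $W_2$-compact family of laws.

### B.2 The Primary and Auxiliary Problems

We use the following form of the CGMT [11, Thm. 3]. Let $\mathcal S,\mathcal U$ be compact and $\psi$ continuous. Let $\boldsymbol G,\boldsymbol g,\boldsymbol\xi$ have independent standard normal entries, and set
$$\mathcal P=\min_{\boldsymbol\Delta\in\mathcal S}\max_{\boldsymbol u\in\mathcal U}\big\{-\boldsymbol u^\top\boldsymbol G\boldsymbol\Delta+\psi(\boldsymbol\Delta,\boldsymbol u)\big\},$$
$$\mathcal A=\min_{\boldsymbol\Delta\in\mathcal S}\max_{\boldsymbol u\in\mathcal U}\big\{\|\boldsymbol\Delta\|\,\boldsymbol g^\top\boldsymbol u+\|\boldsymbol u\|\,\boldsymbol\xi^\top\boldsymbol\Delta+\psi(\boldsymbol\Delta,\boldsymbol u)\big\}.$$
Then $P(\mathcal P<x)\le2P(\mathcal A\le x)$ for all $x$. If both sets are convex and $\psi$ is convex-concave, then also $P(\mathcal P>x)\le2P(\mathcal A\ge x)$.

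The next lemma is a direct application. Part (i) is close to the Wasserstein bound for Gaussian projections in [16].

**Lemma 4.** *Fix $F$ and $A,a,\eta>0$. Let $C=C_n$ be deterministic sets as in B.1. With probability tending to one:*

*(i) Every $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le A$ and $\boldsymbol\varepsilon-\boldsymbol G\boldsymbol\Delta\in C$ satisfies $d_C(\varepsilon+\|\boldsymbol\Delta\|Z)<\|\boldsymbol\Delta\|/\sqrt\delta+\eta$.*

*(ii) If $d_C(\varepsilon+aZ)\le a/\sqrt\delta-\eta$, then $\boldsymbol\varepsilon-\boldsymbol G\boldsymbol\Delta\in C$ for some $\|\boldsymbol\Delta\|\le a$.*

*Proof.* Let $\mathcal U$ be the unit ball of $\boldsymbol 1^\perp$. The support function $H_C$ of $C$ is finite and continuous there. Condition on $\boldsymbol\varepsilon$ and take $\psi=\boldsymbol u^\top\boldsymbol\varepsilon-H_C(\boldsymbol u)$. Then $\mathcal P=\min_{\mathcal S}\operatorname{dist}(\boldsymbol\varepsilon-\boldsymbol G\boldsymbol\Delta,C)$.

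If $\mathcal S$ is rotation invariant, the best direction for $\boldsymbol\Delta$ in $\mathcal A$ is $-\boldsymbol\xi$. Homogeneity in $\boldsymbol u$ then gives
$$\mathcal A=\min_{\boldsymbol\Delta\in\mathcal S}\Big(\operatorname{dist}(\boldsymbol\varepsilon+\|\boldsymbol\Delta\|\boldsymbol g,\,C)-\|\boldsymbol\Delta\|\,\|\boldsymbol\xi\|\Big)^+.$$
The empirical law of the pairs $(\varepsilon_i,g_i)$ converges in $W_2$, and $\|\boldsymbol\xi\|/\sqrt n\to\delta^{-1/2}$. So by (P3), for $\mathcal S$ inside a ball of fixed radius,
$$\frac{\mathcal A}{\sqrt n}=\min_{\boldsymbol\Delta\in\mathcal S}\Big(d_C(\varepsilon+\|\boldsymbol\Delta\|Z)-\frac{\|\boldsymbol\Delta\|}{\sqrt\delta}+o_P(1)\Big)^+,$$
with an error that is uniform in $\boldsymbol\Delta$ and $C$.

For (i), let $\mathcal S$ be the set of $\|\boldsymbol\Delta\|\le A$ that violate the stated inequality. It is compact and rotation invariant. If it is nonempty, then $\mathcal A/\sqrt n\ge\eta-o_P(1)$, and so $P(\mathcal P=0)\to0$.

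For (ii), let $\mathcal S$ be the ball of radius $a$. Then $P(\mathcal A>0)\to0$. Letting $x\downarrow0$ in the second CGMT inequality gives $P(\mathcal P>0)\to0$. ∎

### B.3 Upper and Lower Bounds on the Slope Error

**Lemma 5.** *Suppose a criterion $\Psi$ is the restriction to empirical laws of a fixed functional that is $L$-Lipschitz for $W_2$. Let $\hat a$ be the error of any unpenalized minimizer. For fixed $A$, uniformly over $a\le\min(\hat a,A)$,*
$$\Psi(\varepsilon+aZ)-\Psi(\varepsilon)\le La/\sqrt\delta+o_P(1).$$

*Proof.* Fix $\eta>0$ and let $C=\{\boldsymbol r:\Psi(\boldsymbol r)\le\Psi(\varepsilon)+\eta\}$. With probability tending to one, $C$ contains the noise vector. It then contains the fitted residual and the segment between the two. Lemma 4(i) gives $d_C(\varepsilon+aZ)<a/\sqrt\delta+\eta$ for all $a\le\min(\hat a,A)$. Hence
$$\Psi(\varepsilon+aZ)\le\Psi(\varepsilon)+\eta+L\big(a/\sqrt\delta+\eta+o(1)\big).$$
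Since $\eta$ is arbitrary, the claim follows. ∎

The events used here involve only $(\boldsymbol G,\boldsymbol\varepsilon)$. The resulting upper bounds are therefore uniform in $(\theta_0^*,\boldsymbol\theta^*)$.

**Lemma 6.** *Fix $F$ and $\alpha>0$, and put $\zeta=\alpha/\sqrt\delta$. Suppose that, for infinitely many $n$, each criterion of the menu has a sublevel set $C$ with*
$$d_C(\varepsilon+\alpha Z)\le0.9\,\zeta\qquad\text{and}\qquad d_C(\varepsilon)\ge0.2\,\zeta. \tag{7}$$
*Then along these $n$, for suitable $\boldsymbol\theta^*$, all candidates have error above $\alpha/8$ with probability tending to one. In particular, if $m$ and $\tau$ are as in Lemma 3(b), then $\mathcal R(\mathsf M;\tau,F)\ge\phi(0)m\alpha/8$.*

*Proof.* For each $n$, choose $\boldsymbol z\ne\boldsymbol0$ at which all $K$ norms are differentiable. Let $\boldsymbol e_k$ be the unit vector along the gradient of the $k$th norm there. Take $\boldsymbol\theta^*=T\boldsymbol z$.

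By homogeneity, the first-order expansion of each norm at $\boldsymbol\theta^*$ has an error that vanishes on bounded sets as $T\to\infty$. So for large $T$, every slope with $\|\boldsymbol\Delta\|\le\alpha$ and $\boldsymbol e_k^\top\boldsymbol\Delta=-\alpha/4$ has smaller $k$th norm than every slope with $\|\boldsymbol\Delta\|\le\alpha/8$.

Fix $k$ and its set $C$. By (P2), $d_C(\varepsilon+aZ)\ge0.2\zeta$ for all $a\ge0$. Apply Lemma 4(i) with $A=\alpha/8$ and $\eta=\zeta/16$. With probability tending to one, no slope with error at most $\alpha/8$ has its residual in $C$.

Next write $\boldsymbol\Delta=-(\alpha/4)\boldsymbol e_k+\boldsymbol\Delta_\perp$ with $\boldsymbol\Delta_\perp\perp\boldsymbol e_k$. The vector $\boldsymbol\varepsilon+(\alpha/4)\boldsymbol G\boldsymbol e_k$ is independent of the restriction of $\boldsymbol G$ to $\boldsymbol e_k^\perp$. Apply Lemma 4(ii) to this pair with $a=\sqrt{15}\,\alpha/4>0.96\alpha$, noting that $a^2+(\alpha/4)^2=\alpha^2$. It yields a slope with $\|\boldsymbol\Delta\|\le\alpha$, $\boldsymbol e_k^\top\boldsymbol\Delta=-\alpha/4$, and residual in $C$.

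This slope has a smaller criterion value and a smaller norm than every slope with error at most $\alpha/8$. None of the latter can solve (3), whatever $\omega$ is. A union bound over $k$ finishes the proof. ∎

For the Euclidean norm, the comparison of norms holds for every $\boldsymbol\theta^*$ with $\beta:=\|\boldsymbol\theta^*\|/\sqrt p\ge4\alpha$, because $(\beta-\alpha/4)^2+15\alpha^2/16<(\beta-\alpha/8)^2$.

## C Proof for Theorem 1 (Lower Bound for General Criteria)

### C.1 Setup

Proposition 2(a) at $\tau=1/2$ gives the term $\sigma/\delta$. That term dominates, up to a constant, when $K>\sqrt\delta/128$. So assume $K\le\sqrt\delta/128$. By scaling, take $\sigma=2$. Put
$$\alpha=\frac1{16\sqrt\delta},\qquad\zeta=\frac\alpha{\sqrt\delta}=16\alpha^2. \tag{8}$$

Let $\varepsilon_0$ have density $f(x)=\frac14e^{-(|x|-1)^+}$. Its variance is $8/3$, and $\log f$ is 1-Lipschitz. Write $Q_0$ and $\Lambda_0$ for its quantile and cost functions. We have $\Lambda_0(t)=\int_{|Q_0(t)|}^\infty yf(y)\,dy$, and so
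$$\Lambda_0(t)\ge2f(Q_0(t))\ \text{ for all }t,\qquad\Lambda_0\ge\tfrac12\ \text{ on }[\tfrac14,\tfrac34]. \tag{9}$$

Set
$$M=\big\lceil\sqrt{2K/\alpha}\,\big\rceil,\qquad m=\frac1{4M},\qquad\lambda=\frac{4\alpha}m.$$
Then $\lambda\le32\sqrt{2K\alpha}\le1$. Split $[-1,1]$ into $M$ equal intervals, with midpoints $x_j$. Obtain $\varepsilon_j$ from $\varepsilon_0$ by halving the density on the $j$th interval and placing the removed mass $m$ at $x_j$. This preserves the mean and lowers the variance.

Write $Q_j$ and $\Lambda_j$ for the corresponding functions. Put $t_j=(x_j+2)/4$ and $s=|t-t_j|$. For $s\le m$ we have $|Q_0(t)-x_j|=4s$ and $|Q_j(t)-x_j|=8(s-m/2)^+$. Elsewhere $Q_j=Q_0$. Integration gives
$$\Gamma_j(t):=\Lambda_0(t)-\Lambda_j(t)=\begin{cases}m^2-2s^2,&s\le m/2,\\ 2(m-s)^2,&m/2\le s\le m,\\ 0,&s\ge m.\end{cases} \tag{10}$$
The sets $\{\Gamma_j>0\}$ are disjoint and lie in $[1/4,3/4]$.

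### C.2 A Majorization Inequality

The next lemma says that a convex set close to many of the unsmoothed laws is also close to their smoothed versions.

**Lemma 7.** *Let $\mathcal E\subseteq\{1,\dots,M\}$ have $N\ge8m/\alpha$ elements. For every $j\in\mathcal E$ and every set $C$ as in B.1,*
$$d_C(\varepsilon_j+\alpha Z)\le\max_{l\in\mathcal E}d_C(\varepsilon_l)+\zeta/4.$$

*Proof.* Fix $t$, and put $x=Q_j(t)$ and $z=|x-x_j|$. For $u\le\alpha$ we have $Ee^{u|Z|}\le2$. The density of $\varepsilon_j+uZ$ at $x$ is therefore at most $2f(x)+(m/u)\phi(z/u)$. Lemma 3(a) gives
$$\Lambda_{\varepsilon_j+\alpha Z}(t)-\Lambda_j(t)\le\alpha^2f(x)+m\alpha\,\phi(z/\alpha).$$
We bound the last term in two cases.

- If $|t-t_j|\le3m/4$, then $\Gamma_j(t)\ge m^2/8$. The term is at most $m\alpha/2\le\lambda\Gamma_j(t)$.
- Otherwise $z\ge2m$. With $y=z/\alpha$, the term is at most $\frac12\alpha^2y\phi(y)$. We have $y\phi(y)\le\frac12e^{-y/16}$ and $f(x)\ge\frac14e^{-z}\ge\frac14e^{-y/16}$. So the term is at most $\alpha^2f(x)$.

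Since $f$ is constant on $[-1,1]$, we have $f(x)=f(Q_0(t))$. By (9),
$$\Lambda_{\varepsilon_j+\alpha Z}\le\Lambda_j+\lambda\Gamma_j+\alpha^2\Lambda_0=(1-\lambda)\Lambda_j+\lambda\Lambda_0+\alpha^2\Lambda_0. \tag{11}$$

Disjointness, (9) and (10) give $\sum_l\Gamma_l\le2m^2\Lambda_0$. Averaging $\Lambda_0=\Lambda_l+\Gamma_l$ over $\mathcal E$ then yields
$$\lambda\Lambda_0\le\frac\lambda N\sum_{l\in\mathcal E}\Lambda_l+\frac{8\alpha m}N\Lambda_0\le\frac\lambda N\sum_{l\in\mathcal E}\Lambda_l+\alpha^2\Lambda_0.$$
Insert this in (11). As (4) is linear in the quantile function, $\Lambda_{\varepsilon_j+\alpha Z}\le\Lambda_Y$, where
$$Q_Y=(1-\lambda)Q_j+\frac\lambda N\sum_{l\in\mathcal E}Q_l+2\alpha^2Q_0.$$
Now apply (P2) and (P1), using $2\alpha^2\|Q_0\|_2\le4\alpha^2=\zeta/4$. ∎

### C.3 Finding an Atom That Every Criterion Misses

Fix a criterion $\Psi$ and a large $n$. Let $s_j$ be the minimum of $\Psi$ on the closed ball of radius $\frac34\zeta\sqrt n$ around $\boldsymbol y(\varepsilon_j+\alpha Z)$. Put $C_j=\{\Psi\le s_j\}$. Then
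$$d_{C_j}(\varepsilon_j+\alpha Z)=\tfrac34\zeta. \tag{12}$$
Indeed, a minimizer in the interior of the ball would be a global minimizer, hence constant. The ball contains no constant vector, because its center has standard deviation above one.

Call $j$ *exposed* if $d_{C_j}(\varepsilon_j)<\zeta/4$. Suppose at least $8m/\alpha$ indices are exposed, and choose the exposed $j$ with the largest $s_j$. For every exposed $l$ we have $C_l\subseteq C_j$, so $d_{C_j}(\varepsilon_l)<\zeta/4$. Lemma 7 then gives $d_{C_j}(\varepsilon_j+\alpha Z)<\zeta/2$, contradicting (12).

Each criterion thus exposes fewer than $8m/\alpha=2/(M\alpha)$ indices. The whole menu exposes fewer than $2K/(M\alpha)\le M$. Some $j$ is therefore exposed by no criterion, and the same $j$ recurs for infinitely many $n$.

For the noise $\varepsilon_j$, every criterion satisfies (7). Lemma 6 at $\tau=t_j\in[1/4,3/4]$ gives limiting regret at least
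$$\frac{\phi(0)m\alpha}8\ge\frac{\phi(0)\,\alpha^{3/2}}{64\sqrt{2K}}.$$
This is a positive absolute constant times $K^{-1/2}\delta^{-3/4}$. ∎

## D Proof for Theorem 1 (Lower Bound for Additive Criteria)

### D.1 Setup

The term $\sigma/\delta$ again comes from Proposition 2(a). Keep $\sigma=2$, the variable $\varepsilon_0$, and the constants (8). Now let $K$ be arbitrary and $m=1/(16K)$.

For $x\in[-1,1]$, let $\tilde\varepsilon_x$ equal $x$ with probability $m$ and a copy of $\varepsilon_0$ otherwise. Its variance is at most $8/3$. Put $Y_x=\tilde\varepsilon_x+\alpha Z$.

Fix a loss $\rho$ from the menu, normalized so that $\rho\ge\rho(0)=0$. For $\gamma>0$, let
$$e_\gamma(y)=\min_z\big\{\gamma\rho(z)+\tfrac12(y-z)^2\big\},$$
with minimizer $\pi(y)$. Put $\psi(y)=e_\gamma'(y)=y-\pi(y)$. Both $\pi$ and $\psi$ are nondecreasing and 1-Lipschitz. Also $\psi(y)\in\gamma\,\partial\rho(\pi(y))$, and $\psi(y)$ has the sign of $y$.

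The function $\bar\psi(y)=E\psi(y+\alpha Z)$ is smooth, has positive derivative, and takes both signs. So there is a unique, continuously differentiable $\mu(x)$ with
$$E\psi(Y_x-\mu(x))=(1-m)E\bar\psi(\varepsilon_0-\mu(x))+m\bar\psi(x-\mu(x))=0. \tag{13}$$
Define
$$v(x)=\|\psi(Y_x-\mu(x))\|_2,\qquad\chi(x)=E\psi'(Y_x-\mu(x)).$$

We choose $\gamma$ so that $v(0)=\zeta/2$. This is possible by continuity in $\gamma$ and two limits.

- As $\gamma\to0$, we have $v(0)^2\le2Ee_\gamma(Y_0-\mu(0))\le2Ee_\gamma(Y_0)\to0$ by dominated convergence.
- As $\gamma\to\infty$, we have $\psi(y)\to y$ with $|\psi(y)|\le|y|$. Hence $\mu(0)\to EY_0$ and $v(0)\to\operatorname{sd}(Y_0)>1$.

### D.2 Most Atom Locations Add Little Curvature

The quantile functions of $\tilde\varepsilon_1$ and $\tilde\varepsilon_{-1}$ differ by at most $4m/(1-m)\le5m$. Monotonicity of $\psi$ therefore gives $\mu(1)-\mu(-1)\le5m$.

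Differentiating (13) gives $\mu'(x)=m\bar\psi'(x-\mu(x))/\chi(x)\in(0,1)$. It follows that
$$(1-\mu'(x))\chi(x)=(1-m)E\bar\psi'(\varepsilon_0-\mu(x))\le(1-m)E|\bar\psi(\varepsilon_0-\mu(x))|\le v(x),$$
where we integrated by parts and used $|f'|\le f$. The set $\{\mu'>1/2\}$ has length at most $10m$. Outside it,
$$\chi(x)\le2v(x). \tag{14}$$

We also need $v$ to vary little. Put $B(\mu)=E\psi(\varepsilon_0+\alpha Z-\mu)^2$. Since $\log f$ is 1-Lipschitz, so is $\log B$. Both $P(\varepsilon_0\ge x)$ and $P(\varepsilon_0\le x)$ are at least $1/4$. By monotonicity, $\psi(x+z)^2\le4E\psi(\varepsilon_0+z)^2$ for every real $z$. Thus
$$(1-m)B(\mu(x))\le v(x)^2\le(1+3m)B(\mu(x)).$$
Any two values of $v^2$ are therefore within a factor $\frac{19}{15}e^{5/16}<\frac{16}9$ of each other. Consequently,
$$\tfrac38\zeta\le v(x)\le\tfrac23\zeta. \tag{15}$$

### D.3 Deriving the Regret Bound

Fix an $x$ satisfying (14). Put $U=\psi(Y_x-\mu(x))$ and $V=\pi(Y_x-\mu(x))$. Let $C=\{\Psi\le E\rho(V)\}$. The level is finite because $\gamma\rho(\pi(y))\le y^2/2$.

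Jensen's inequality gives $\boldsymbol y(V)\in C$. Since $Y_x-\mu(x)-V=U$, we obtain
$$d_C(Y_x)\le v(x)\le\tfrac23\zeta.$$

For the other bound, take the point of $C$ nearest to $\boldsymbol y(\tilde\varepsilon_x)$. Let $W$ have its empirical law, coupled so that $\|\tilde\varepsilon_x-W\|_2\le d_C(\tilde\varepsilon_x)+o(1)$. The $o(1)$ is uniform in $x$ and $\rho$.

By (2), $E\rho(W-\nu)\le E\rho(V)$ for some constant $\nu$. The subgradient inequality and $EU=0$ give $E[U(W-V)]\le0$. Gaussian integration by parts then yields
$$E[U(\tilde\varepsilon_x-W)]\ge E[U(\tilde\varepsilon_x-V)]=v(x)^2-\alpha E[UZ]=v(x)^2-\alpha^2\chi(x).$$
By Cauchy–Schwarz, (14) and (15),
$$d_C(\tilde\varepsilon_x)\ge v(x)-2\alpha^2-o(1)\ge\tfrac14\zeta-o(1).$$

The exceptional sets of the $K$ losses have total length at most $10Km<2$. For each $n$, choose $x_n\in[-1,1]$ outside all of them, and pass to a subsequence with $x_n\to x$. By (P1), condition (7) eventually holds for the fixed noise $\tilde\varepsilon_x$ and every criterion.

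Apply Lemma 6 at $\tau=(1-m)(x+2)/4+m/2$, which lies in $[1/4,3/4]$. The limiting regret is at least $\phi(0)/(2048K\sqrt\delta)$. ∎

## E Proof for Theorem 1 (Upper Bounds)

By (4) and Cauchy–Schwarz, $Y\mapsto\Lambda_Y(t)$ is $\sqrt{t(1-t)}$-Lipschitz for $W_2$. The standard deviation is 1-Lipschitz. By (6), it suffices to bound $R(\tau,\cdot)$ at the error of one candidate.

### E.1 General Criteria

Choose $k$ with $\tau\in[\frac{k-1}K,\frac kK]$, and let $\hat a$ be the error of the fit for (5). Put $A=7\sigma/\sqrt\delta$. For $a\le\min(\hat a,A)$, Lemma 5 and $\operatorname{sd}(\varepsilon)\le\sigma$ give
$$\sqrt{\sigma^2+a^2}-\sigma+\frac1{|J_k|}\int_{J_k}R(t,a)\,dt\le\frac{3a}{2\sqrt\delta}+o_P(1).$$
When $\delta\ge4$, we have $\sqrt{1+49/\delta}-1>10.5/\delta$, so this inequality fails at $a=A$. Hence $\hat a<A$ with probability tending to one. As $|J_k|\le3/K$, it follows that
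$$T:=\int_{J_k}R(t,\hat a)\,dt\le\frac{9A}{2K\sqrt\delta}+o_P(1). \tag{16}$$

Put $I(u)=\int_{J_k}S(t,u)\,dt$. The set $J_k$ contains all levels within $1/K$ of $\tau$. So Lemma 3(c) gives $I(u)\ge\frac S2\min(\frac S2,\frac1K)$, where $S=S(\tau,u)$. Thus
$$S(\tau,u)\le2\sqrt{I(u)}+2KI(u).$$
Integrate over $u\in[0,\hat a]$ and apply Cauchy–Schwarz:
$$R(\tau,\hat a)\le2\sqrt{\hat aT}+2KT\le\frac{30\sigma}{K^{1/2}\delta^{3/4}}+\frac{63\sigma}\delta+o_P(1). \tag{17}$$

### E.2 The Wilcoxon Criterion

Up to scaling, this criterion is $\Psi(Y)=\int_0^1\Lambda_Y(t)\,dt=\frac14E|Y-Y'|$, where $Y'$ is an independent copy of $Y$. It is $\frac12$-Lipschitz.

Let $0<a\le\sigma$. By Chebyshev's inequality, at least $3/4$ of the mass of $F$ lies in $\lceil4\sigma/a\rceil$ intervals of length $a$. Cauchy–Schwarz then gives $P(|\varepsilon-\varepsilon'|\le a)\ge a/(9\sigma)$.

The quantity $E|y+\sqrt2aZ|-|y|$ is nonnegative. When $|y|\le a$, it is at least a positive absolute constant times $a$. Hence $\Psi(\varepsilon+aZ)-\Psi(\varepsilon)\ge ca^2/\sigma$ for an absolute $c>0$.

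For $\delta\ge c^{-2}$, Lemma 5 now gives $\hat a<A:=\sigma/(c\sqrt\delta)$ with probability tending to one. It also gives (16) with $K=1$ and this $A$. The first inequality of (17) then bounds the regret by a constant times $\sigma\delta^{-3/4}$.

### E.3 Additive Criteria

Let $A=\sigma/\sqrt{\delta-1}$, and let $\bar a$ be the minimum of $A$ and all $K$ errors. Least squares is on the menu, so the smallest error is at most $\bar a+o_P(1)$. Lemma 5 gives
$$R(k/K,\bar a)\le\frac A{2\sqrt\delta}+o_P(1),\qquad0\le k\le K,$$
where the cases $k=0$ and $k=K$ are trivial.

Let $\tau\in[\frac kK,\frac{k+1}K]$. If $S(\tau,u)>2/K$, the interval in Lemma 3(c) contains one of these two grid levels. In all cases, therefore,
$$S(\tau,u)\le\frac2K+2S\Big(\frac kK,u\Big)+2S\Big(\frac{k+1}K,u\Big).$$
Integrating gives $R(\tau,\bar a)\le2A/K+2A/\sqrt\delta+o_P(1)$. This completes the proof of Theorem 1. ∎

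## F Proof for Proposition 2

**(a)** Set $\theta_0^*=0$, and give $\boldsymbol\beta=\boldsymbol\theta^*/\sqrt p$ the prior $\mathcal N(\boldsymbol0,\mathbf I_p)$. Include the validation rows in $\boldsymbol G$. The posterior is Gaussian with covariance $\boldsymbol\Sigma=(\mathbf I+\boldsymbol G^\top\boldsymbol G/\sigma^2)^{-1}$. Standard Wishart limits give $\operatorname{tr}\boldsymbol\Sigma\to\sigma^2/(\delta-1)$ and $\|\boldsymbol\Sigma\|\to0$ in probability.

At a new feature vector $\boldsymbol g/\sqrt p$, the predictive law is Gaussian with variance $\sigma^2+\boldsymbol g^\top\boldsymbol\Sigma\boldsymbol g$. The posterior mean cost of any rule is therefore at least
$$\phi(\kappa)\,E_{\boldsymbol g}\sqrt{\sigma^2+\boldsymbol g^\top\boldsymbol\Sigma\boldsymbol g}=\sigma\phi(\kappa)\sqrt{\delta/(\delta-1)}+o_P(1).$$
The cost of a fixed rule, when finite, is 1-Lipschitz in $\boldsymbol\beta$. By the Gaussian Poincaré inequality, its posterior variance is at most $\|\boldsymbol\Sigma\|$. So the lower bound holds in probability under the prior, and hence for worst-case parameters. Subtract the oracle cost $\sigma\phi(\kappa)$.

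**(b)** Let $A=\sigma/\sqrt{\delta-1}$, and let $\bar a$ be the minimum of $A$ and the ILO error. The better of the two slopes has error at most $\bar a+o_P(1)$. Lemma 5, applied to $Y\mapsto\Lambda_Y(\tau)$, gives
$$R(\tau,\bar a)\le\sqrt{\tau(1-\tau)}\,A/\sqrt\delta+o_P(1).$$
Now use (6).

**(c)** Take $\sigma=1$, $m=1/(2\sqrt\delta)$, $\alpha=1/\sqrt{2\log\delta}$ and $\zeta=\alpha/\sqrt\delta$. Let $F$ put mass $m$ at $0$ and mass $(1-m)/2$ at each of $\pm1$. Put $Y=\varepsilon+\alpha Z$. For large $\delta$, Lemma 3(a) gives
$$R(\tfrac12,\alpha)\le m\alpha\phi(0)+\alpha\phi(1/\alpha)\le0.21\zeta.$$

Let $s=\Lambda_\varepsilon(\frac12)-\zeta/7$ and $C=\{\boldsymbol r:\Lambda_{\boldsymbol r}(\frac12)\le s\}$. The criterion is $\frac12$-Lipschitz, so $d_C(\varepsilon)\ge2\zeta/7-o(1)$ as $n\to\infty$.

Scaling $\boldsymbol y(Y)$ by $s/\Lambda_Y(\frac12)$ produces a point of $C$. Hence
$$d_C(Y)\le\big(R(\tfrac12,\alpha)+\zeta/7\big)\frac{\|Y\|_2}{\Lambda_Y(\frac12)}.$$
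The last ratio tends to $2$ as $\delta\to\infty$, so (7) holds for large $\delta$. Lemma 6 gives limiting regret at least $\phi(0)m\alpha/8$, which is of order $1/\sqrt{\delta\log\delta}$. ∎
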